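# The Sharp Restricted Isometry Threshold of Gaussian Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bajwa, Haupt, Raz, Wright and Nowak showed that a $k\times n$ random Toeplitz matrix has the restricted isometry property of order $s$ when $k\gtrsim s^3\ln(n/s)$. Later work reduced this to $s\ln^2s\ln^2n$. For independent Gaussian generating entries, we determine the required number of rows up to a factor $1+o(1)$, uniformly in the sparsity. For fixed distortion $\delta\in(0,1)$, $n\to\infty$ and $k\le n$, the threshold is
$$2s\,\max\left\{\frac{\ln n}{\delta-\ln(1+\delta)},\ \frac{\ln n+\ln s\,\ln\ln 3s}{\delta}\right\}.$$
Up to an explicit critical sparsity, the Toeplitz structure therefore costs nothing relative to a fully independent Gaussian matrix, even in the leading constant. Beyond it, a different obstruction takes over. The same threshold holds for Gaussian partial circulant matrices with consecutive rows. For Bernoulli and ternary entries we prove that the same expression, with $2\delta/\pi$ in place of $\delta$, is asymptotically sufficient.

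**Index Terms:** compressed sensing, restricted isometry property, Toeplitz matrices, sharp threshold, large spectrum

## 1. INTRODUCTION

### 1.1. Background

The restricted isometry constant $\delta_s(A)$ of $A\in\mathbb R^{k\times n}$ is the largest value of $\big|\|Ax\|_2^2-1\big|$ over unit vectors with at most $s$ nonzero entries. If it is small, $A$ has the *restricted isometry property* (RIP), and sparse vectors can be recovered from $Ax$ by linear programming [2]. A Gaussian matrix with independent and identically distributed (IID) entries has the RIP when $k\gtrsim s\ln(en/s)$ [3]. Explicit constants appear in [9], and a sharp IID threshold for fixed $s$ in [10].

Measurements made by convolution, as in system identification, lead instead to the Toeplitz matrix
$$A_{it}=k^{-1/2}g_{i-t},\qquad 0\le i<k,\quad 0\le t<n,\tag{1}$$
with independent $g_j$ of mean zero and variance one. Bajwa et al. [1] proved the RIP for $k\gtrsim s^3\ln(n/s)$ when the $g_j$ are Gaussian, Bernoulli or ternary (their order is $s=3m$). The requirement was lowered to $s^2\ln n$ in [4], to essentially $(s\ln n)^{3/2}$ in [5], and to $s\ln^2s\ln^2n$ by Krahmer, Mendelson and Rauhut [6]. To our knowledge, the last is the best published bound for (1). The improvements in [7, 8] require randomly chosen rows.

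### 1.2. Main Result

Put $\psi(\delta)=\delta-\ln(1+\delta)$ and
$$k_*(s,n,\delta)=2s\max\left\{\frac{\ln n}{\psi(\delta)},\ \frac{\ln n+\ln s\,\ln\ln3s}{\delta}\right\}.\tag{2}$$
Let the $g_j$ be Gaussian, fix $\delta,\eta\in(0,1)$, and let $n$ be large. Theorem 1 shows the following for every $1\le s\le n$.

- If $k\ge(1+\eta)k_*$, then $\delta_s(A)\le\delta$ with probability at least $1-2e^{-ck/s}$.
- If $k\le(1-\eta)k_*$ and $k\le n$, then $\delta_s(A)>\delta$ with probability at least $1-n^{-c}$.

The two terms in (2) come from different sparse vectors. The first comes from $s$ widely separated columns, which are independent. The second comes from one cluster of columns, tuned to many peaks of the periodogram of $g$. Most of the proof goes into showing that no mixture of these, and no support with clusters of intermediate sizes, does worse.

Several ideas are borrowed. Splitting a spectrum by amplitude comes from Bourgain [12] and Haviv and Regev [13]. Charging the corrections at all amplitudes to one potential is the entropic descent of Burstein, Iosevich and Krause [11]; see also the entropy proofs [15, 16] of Chang's lemma [14]. Lemma 2 combines a rank bound of Dvir, Saraf and Wigderson [17] with counting by Freiman dimension, as in Green [18], and uses a regularity iteration in the style of [19]. The choice of columns is handled by Talagrand's transport inequality [20]. The tuned cluster is related to the examples showing that Chang's lemma is tight [21].

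### 1.3. Organization

Section 2 proves the main result and compares it with the IID case. Section 3 treats circulant and left-shifted matrices and the two discrete distributions of [1]. Section 4 concludes.

## 2. PROOF OF MAIN RESULT

We cut the columns into independent windows, on each of which $A$ acts as a cyclic convolution. Lemmas 1–4 show that the spectrum of a sparse vector has a short approximate description. Lemmas 5–7 turn such descriptions into probability estimates. Propositions 1 and 2 then give matching upper and lower bounds.

### 2.1. Conventions and Tools

Until Theorem 1, we work along an arbitrary sequence $(n,k,s)$ with $n\to\infty$ on which $s(\ln n+\ln s\ln\ln3s)/k$ is bounded. Put
$$R=k/s,\qquad \ell=\ln R,\qquad \alpha=\frac{2\ln n}{R},\qquad\beta=\frac{2\ell\ln k}{R}.$$
Then $R\to\infty$ and
$$\beta=2\ln s\,\ln\ln(3s)/R+o(1).\tag{3}$$
Indeed, $\ln k=\ln s+\ell$. Both sides tend to zero if $s$ is bounded, or if $s\to\infty$ and $R\ge\ln s(\ln\ln s)^2$. Otherwise $\ell\sim\ln\ln s$.

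Let $N$ be an integer with $k\le N\lesssim k$. Then
$$\ell\ln N\lesssim R,\qquad s\ln N=o(N),\qquad s\ell^{O(1)}=o(N).$$
On $\mathbb Z_N$ write $e(y)=e^{2\pi iy/N}$, $\hat x(\theta)=\sum_tx(t)e(-\theta t)$ and $\tilde x=\hat x/\sqrt N$. Thus $\widetilde{g*x}=\tilde g\hat x$. The average over $\mathbb Z_N$ is $\mathbb E_t$, and unmarked norms are Euclidean. A *block vector* is a tuple $x=(x_b)$ of elements of $\mathbb R^N$, with $\hat x(\theta)=(\hat x_b(\theta))_b$. All $o(\cdot)$ terms are uniform in $x$.

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use four known facts. Here $D$ denotes relative entropy.

**(F1)** [20] If the law of $\xi$ has relative entropy $D$ with respect to standard Gaussian measure, the Knothe map sends $\xi$ to a standard Gaussian $\gamma$ with $\mathbb E\|\xi-\gamma\|^2\le2D$.

**(F2)** [22] For $1<p\le2$, the function $\|\cdot\|_p^2$ at $z'$ exceeds its tangent plane at $z$ by at least $(p-1)\|z'-z\|_p^2$.

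**(F3)** [23] If $\nu'$ minimizes $D(\cdot\|\nu)$ over a closed convex set of distributions on a finite set, then $D(\mu\|\nu')\le D(\mu\|\nu)$ for all $\mu$ in that set.

**(F4)** [17, Cor. 1.4] Suppose a real matrix has $M$ columns, at most $q$ nonzeros per row and at least $K$ nonzeros per column, and any two column supports share at most $t$ rows. Then its kernel has dimension at most $Mtq(q-1)/K$.

**Descriptions.** A *code* assigns lengths $I$ to objects so that $\sum e^{-I}\le1$. Our codes depend on the parameters, but never on $x$ or on the Gaussian variables. Lengths add when descriptions are concatenated, and a random object has Shannon entropy at most its expected length.

The *scales* are the $O(\ln N)$ numbers $\varepsilon=2^{-j}\sqrt s\ge N^{-2}$, $j\ge0$. If an object of length $I_\varepsilon$ is described at each scale, the family has *cost* $\sum_\varepsilon\varepsilon^2I_\varepsilon$. Including the descriptions at all larger scales multiplies the cost by a constant. Adding length $O(\ln N)$ at every scale adds $o(N)$.

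**Cuts.** For $1\le L\le s$, put $q=2+\ln(N/L)$, $p=q/(q-1)$ and
$$\Psi_L(z)=qN^{2/q}\sum_b\|z_b\|_p^2 .$$
If all blocks of $x$ are $L$-sparse, Hölder's inequality gives $\Psi_L(x)\lesssim L\ln(eN/L)\|x\|^2$. If $z$ minimizes $\Psi_L$ on a convex set containing $z'$, then (F2) gives
$$\Psi_L(z')-\Psi_L(z)\ge\sum_b\|z'_b-z_b\|_1^2\ge\max_\theta\|\hat z'(\theta)-\hat z(\theta)\|^2 .$$

To approximate a vector $x$ with $r$ blocks, start from $z=0$. If $\|\hat x(\theta)-\hat z(\theta)\|>\varepsilon$, we may make a *cut of accuracy $\varepsilon$* at $\theta$. Choose $u$ in a fixed $\frac12$-net of the unit sphere of $\mathbb C^r$ such that $z'=x$ satisfies
$$\operatorname{Re}\langle u,\hat z'(\theta)-\hat z(\theta)\rangle\ge\varepsilon/2 .$$
Then replace $z$ by the minimizer of $\Psi_L$ under this constraint and all earlier ones. Each cut raises the minimum by at least $\varepsilon^2/4$, and $x$ stays feasible. Hence
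$$\sum_{\text{cuts}}(\text{accuracy})^2\le4\Psi_L(x).\tag{4}$$

### 2.2. Describing the Spectrum of a Sparse Vector

**Lemma 1.** *(a) Fix $W\ge2$, and let $L_b\le2s/W$ be given numbers with $\sum_bL_b\lesssim s$. Every block vector with $\|x\|\le1$ and $|\operatorname{supp}x_b|\le L_b$ has approximants $z_\varepsilon$, of cost $O(N/W)+o(N)$, with $\max_\theta\|\hat x(\theta)-\hat z_\varepsilon(\theta)\|\le\varepsilon$.*

*(b) Let $x\in\mathbb R^N$ be $s$-sparse with $\|x\|\le1$. Given lists $\mathcal L_\varepsilon\subset\mathbb Z_N$ of size at most $R^Cs/\varepsilon^2$, the values of $\hat x$ on $\mathcal L_\varepsilon$ can be described to within $\varepsilon/\ell$ at cost $o(N)$. This also holds for geometric scales in $[N^{-2},\sqrt s]$ with any other fixed ratio.*

*Proof.* (a) For each $L=2^{1-i}s/W\ge1$, $i\ge0$, group the $r_L$ blocks with $L/2<L_b\le L$. Put $m_L=L\ln(eN/L)(r_L+\ln N)$. Then
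$$m:=\sum_Lm_L\lesssim s\ln N+(s/W)(\ell+\ln W)\ln N=O(N/W)+o(N).$$
At each scale in decreasing order, cut group $L$ with accuracy $\varepsilon\sqrt{m_L/m}$ until no cut is possible. The squared errors of the groups sum to at most $\varepsilon^2$. A cut has length $O(r_L+\ln N)$. By (4), a group of squared norm $w$ contributes $O(mw)$ to the cost.

(b) Scan the lists in a fixed order, largest scale first. At each $\theta$, make cuts of accuracy $\varepsilon/\ell$ there until none is possible, and report the current $\hat z(\theta)$. The transcript has one "advance" symbol per list entry and one symbol from a bounded alphabet per cut. We can give these symbols lengths $R^{-C-1}$ and $O(\ell)$ respectively. By (4), the cost is $O(s\ln N/R+s\ell^4)=o(N)$. ∎

For a single block, direct cutting costs $O(s\ell\ln N)$, which can be of order $N$. The next two lemmas reduce this to $o(N)$ by discarding a small part of the energy.

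**Lemma 2.** *Let $r\ge1$ and $1/\ell\le\tau\le1/2$ be given. Let $v\in\mathbb R^N$ satisfy $\|v\|_1^2\le r$ and $\|v\|^2\le r/s$, and put $\Lambda=\{\theta:|\hat v(\theta)|\ge1\}$. There is a list of size $R^{O(1)}r$, described with length $\tau^{-O(1)}rR/\ell$, that contains all but $O(\tau Rr)$ points of $\Lambda$.*

*Proof.* By Parseval's identity, $|\Lambda|\lesssim Rr$. For $\theta\in\Lambda$ choose $c_\theta\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\bar c_\theta\hat v(\theta))\ge1/2$. For any $\Lambda'\subset\Lambda$ of size $M$, the function $f(t)=\sum_{\Lambda'}c_\theta e(\theta t)$ satisfies
$$\sum_t|v(t)f(t)|\ge M/2,\qquad\mathbb E_t|f|^2=M.\tag{5}$$

**Case 1: $r\le R^3$.** Let $\operatorname{En}(\Lambda')$ count the solutions of $a+b=c+d$ in $\Lambda'$. We have $\sum|f|^4\le N\operatorname{En}(\Lambda')$ and $\|v\|_{4/3}^4\le r^2/s$. Hölder's inequality in (5) therefore gives
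$$|\Lambda'|^4\lesssim Rr^2\operatorname{En}(\Lambda')\qquad\text{for all }\Lambda'\subset\Lambda.\tag{6}$$

Call a solution with four distinct entries a *quadruple*. Repeatedly delete from $\Lambda$ any point lying in fewer than $\tau^4R^2r$ quadruples of the remaining set. The deleted set has $\operatorname{En}\lesssim\tau^4R^3r^2+R^2r^2$, so by (6) it has $O(\tau Rr)$ points.

Let $\Lambda_0$ be what remains. Consider the real system $y_a+y_b-y_c-y_d=0$, with one equation for each quadruple in $\Lambda_0$. Two unknowns occur together in $O(Rr)$ equations. By (F4), the solution space has dimension $d_0\lesssim r/\tau^4$.

Let $S\subset\Lambda_0$ be a maximal set in which $a+b=c+d$ has only trivial solutions. Then $\operatorname{En}(S)\le2|S|^2$, so $|S|\lesssim r\sqrt R$ by (6). By maximality, each $\theta\in\Lambda_0$ satisfies $2\theta=F_\theta(S)$, where the linear form $F_\theta$ is a signed sum of at most six variables indexed by $S$. For $\theta\in S$, take twice the corresponding variable.

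The elements of $S$ solve, modulo $N$, the integer system $F_a+F_b-F_c-F_d=0$ indexed by the quadruples. The map $y\mapsto(F_\theta(y))_\theta$ injects the real solutions of this system into those of the previous one. Its nullity is thus at most $d_0$.

To describe $S$, first give a maximal independent family of these equations and a choice of free variables, with length $O((|S|+1)\ell)$. Next give the values of the free variables, with length at most $d_0\ln N$. What remains is a nonsingular square system with $|\det|\le24^{|S|}$. It has at most $|\det|$ solutions modulo $N$, and we name one. The total length is $O(\tau^{-4}r\ln N+r\ell\sqrt R)$. The list consists of all $\theta$ for which $2\theta$ is a signed sum of at most six elements of $S$. It contains $\Lambda_0$ and has size $R^{O(1)}$.

**Case 2: $r>R^3$.** Let $\Lambda'$ be the set of points not yet listed, and suppose $M\ge\tau Rr$. It suffices to list a fraction $\tau^{O(1)}$ of them within the stated bounds, since we can repeat this $\tau^{-O(1)}$ times.

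Put $h=M/(4\sqrt r)$, $T=\{|f|\ge h\}$ and $\kappa=\tau k/(16N)$. By (5), $\sum_T|vf|\ge M/4$. Cauchy–Schwarz then gives $\mathbb E_t|f|^21_T\ge\kappa M$. Let $\nu$ be the probability measure proportional to $|f|^21_T$. Put $\tau'=c\kappa\tau$, with $c$ a small absolute constant.

*Step 1.* We describe, with length $\tau^{-O(1)}r\ln N$, a real function $u$ such that
$$|u|\le1,\qquad|\hat u|\le N/R,\qquad\mathbb E_tu|f|^2\ge\tau'M.\tag{7}$$
We maintain a weight $0<\omega\le1$ with $\mathbb E_t\omega\le1/R$, starting from $\omega=1/R$. If $\mathbb E_t\omega|f|^2\ge\tau'M$, take $u=\omega$. Otherwise $\nu(\omega>1/2)\le2\tau'/\kappa\le1/8$, and we perform the following round.

Sample $m=\lceil r/(c\kappa)\rceil$ terms of $f$ independently and uniformly, and let $f_1$ be $M/m$ times their sum. At each point, $f_1$ has mean $f$ and variance at most $M^2/m$. For $U=\{|f_1|\ge h/2\}$, Chebyshev's inequality gives
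$$\mathbb E\,\nu(U^c)\le\frac{64r}m,\qquad\mathbb E\,\mathbb E_t\omega1_U\le\frac4{h^2}\Big(\tau'M+\frac{M^2}{mR}\Big)\le\frac{128c\kappa}R.$$
So we can fix a sample with $\nu(U^c)\le1/8$ and $\mathbb E_t\omega1_U\le a:=\kappa/(200R)$.

Next we construct $b:\mathbb Z_N\to[0,1]$ such that, with $E=\{b>\kappa/10\}$,
$$\big|\mathbb E_t(1_U-b)1_{E^c}\,e(\theta t)\big|\le1/R\ \text{ for all }\theta,\qquad\mathbb E_t\omega(b-1_U)1_E\le a.\tag{8}$$
Start from $b=0$. A violation of (8) supplies a real function $F$ with $|F|\le1$ and $\mathbb E_t(1_U-b)F\ge a$. Given $b$ and $\omega$, it has length $O(\ln N)$. Replacing $b$ by $b+aF$, truncated to $[0,1]$, lowers $\mathbb E_t(1_U-b)^2$ by at least $a^2$. Hence (8) holds after at most $a^{-2}$ steps. The description of $b$ does not include the sample.

If $\nu(U\setminus E)\ge1/4$, take $u=(1_U-b)1_{E^c}$. Then $\mathbb E_tu|f|^2\ge\kappa M/4-\kappa M/10$, so (7) holds.

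Otherwise $\nu(E\cap\{\omega\le1/2\})\ge1/2$, while (8) gives $\mathbb E_t\omega1_E\le20a/\kappa=1/(10R)$. Replace $\omega$ by $\min\{1,\omega(1+1_E)/1.1\}$. This keeps $\mathbb E_t\omega\le1/R$ and raises $\int\ln\omega\,d\nu$ by at least $\frac12\ln2-\ln1.1>0$.

That integral starts at $-\ell$ and is never positive, so there are $O(\ell)$ rounds. Only the last sample has to be described. The total length is $O((\ell a^{-2}+m)\ln N)$, which is $\tau^{-O(1)}r\ln N$ because $r>R^3$.

*Step 2.* For $S\subset\Lambda'$ put
$$w_S(\theta)=\frac1N\sum_{\theta'\in S}c_{\theta'}\hat u(\theta-\theta'),\qquad V_S(\theta)=\frac1{N^2}\sum_{\theta'\in S}|\hat u(\theta-\theta')|^2 .$$
By Parseval's identity, $\sum_\theta|w_S|^2\le|S|$ and $\sum_\theta V_S\le|S|$. Also $\sum_{\Lambda'}\bar c_\theta w_{\Lambda'}(\theta)=\mathbb E_tu|f|^2\ge\tau'M$. So at least $\tau'^2M/4$ points of $\Lambda'$ have $|w_{\Lambda'}|\ge\tau'/2$. Call them good.

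Keep each point of $\Lambda'$ in $S$ independently with probability $p=32/(\tau'R)$. Fix a good $\theta$ and write $V=V_{\Lambda'}(\theta)$. Then $w_S(\theta)$ has mean $pw_{\Lambda'}(\theta)$ and variance at most $pV$, and $V_S(\theta)$ has mean $pV$ and variance at most $pV/R^2$. Apply Chebyshev's inequality to $w_S$ if $V\le p\tau'^2/32$, and to $V_S$ otherwise. In either case, with probability at least $1/2$,
$$|w_S(\theta)|^2+V_S(\theta)\ge(p\tau')^2/64 .$$
Hence some $S$ with $|S|\le4pM\lesssim r/\tau'$ satisfies this inequality at a quarter of the good points. Describe $S$ and its coefficients, and list every $\theta$ that satisfies the inequality. There are at most $R^2|S|$ of them. ∎

**Lemma 3.** *Let $x\in\mathbb R^N$ be $s$-sparse with $\|x\|\le1$. There are real vectors $z_\varepsilon$ of cost $o(N)$, the last of which we call $x'$, such that*
$$\|x-x'\|=o(1),\qquad|\hat z_\varepsilon|\le2|\hat x|,\qquad|\hat x'-\hat z_\varepsilon|\le2\varepsilon .$$

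*Proof.* Make cuts using the potential
$$\Psi(z)=\Psi_s(z)+\ell\sqrt s\,\|z\|_{4/3}^2+\ell s\|z\|^2,$$
for which $\Psi(x)\lesssim\ell s$. Let $y_\varepsilon$ be the iterate once no cut of accuracy $\varepsilon$ is possible. We continue for two scales past the last, and put $y_\varepsilon=0$ for $\varepsilon>\sqrt s$. Since $\Psi(y_\varepsilon)\le\Psi(x)$, we have $\|y_\varepsilon\|\lesssim1$.

Put $J=\lceil\log_2\ell\rceil$ and
$$\Delta_\varepsilon=y_{\varepsilon/4}-y_{2^J\varepsilon},\qquad w_\varepsilon=\frac{\Psi(y_{\varepsilon/4})-\Psi(y_{2^J\varepsilon})}{\ell s}.$$
Telescoping gives $\sum w_\varepsilon\lesssim J$. By (F2), $\|\Delta_\varepsilon\|^2\le w_\varepsilon$ and $\|\Delta_\varepsilon\|_{4/3}^2\le3\sqrt s\,w_\varepsilon$. Write $\Delta_\varepsilon=\Delta'+\Delta''$, where $\Delta'$ holds the entries of modulus above $J^{-3}\sqrt{w_\varepsilon/s}$. The $\ell_{4/3}$ bound gives
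$$\|\Delta'\|_1^2\lesssim J^2sw_\varepsilon,\qquad\|\Delta''\|^2\lesssim w_\varepsilon/J^2 .$$

If $|\hat x(\theta)|\ge\varepsilon$, then one of $\hat y_{2^J\varepsilon}$, $\hat\Delta'$, $\hat\Delta''$ has modulus at least $\varepsilon/4$ at $\theta$. We treat these three sets of frequencies in turn.

- List the whole first set, which has size $O(N/\varepsilon^2)$. By (4), this costs $O(4^{-J}\ell s\ln N)+o(N)=o(N)$.
- If the second set is nonempty, apply Lemma 2 to $4\Delta'/\varepsilon$, with $\tau=J^{-4}$ and a power of two $r\asymp J^2sw_\varepsilon/\varepsilon^2$. This misses $O(Nw_\varepsilon/(J\varepsilon)^2)$ points. Over all scales it costs $J^{O(1)}N/\ell+o(N)=o(N)$.
- Ignore the third set, which has $O(Nw_\varepsilon/(J\varepsilon)^2)$ points.

We obtain lists of size $R^{O(1)}s/\varepsilon^2$ and cost $o(N)$ with
$$\sum_\varepsilon\varepsilon^2\,\big|\{|\hat x|\ge\varepsilon\}\setminus\mathcal L_\varepsilon\big|\lesssim N/J.\tag{9}$$

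Now apply Lemma 1(b). Going down the scales, assign to each unassigned $\theta\in\mathcal L_\varepsilon$ its reported value, provided that value has modulus in $[\varepsilon/2,3\varepsilon]$. Let $\hat z_\varepsilon$ consist of the values assigned so far. Assigned values have relative error $O(1/\ell)$. A frequency with $\varepsilon\le|\hat x|<2\varepsilon$ that is never assigned lies outside $\mathcal L_\varepsilon$, so by (9) the unassigned energy is $o(N)$. Taking real parts of the $z_\varepsilon$ preserves all three bounds. ∎

**Lemma 4.** *There is a family of $e^{o(R)}$ sets $E\subset\mathbb Z_N$, with $s\le|E|\le\ell s$, such that every $s$-sparse $x$ with $\|x\|\le1$ satisfies $\sum_\theta|\widehat{x1_{E^c}}(\theta)|^4=o(sN)$ for some $E$ in the family.*

*Proof.* Let $\lambda\to0$ bound both $\|x-x'\|$ and the cost divided by $N$ in Lemma 3. Put $\kappa=\max(\lambda,1/\ell)^{1/5}$, and suppose $\sum|\hat x|^4>\kappa sN$. Take a scale $\varepsilon$ that is a small constant multiple of $\kappa\sqrt s$, and define $F$ by $\hat F=\hat z_\varepsilon|\hat z_\varepsilon|^2/s$. Since $|\hat x|\le\sqrt s$, we have $\|F\|\le8$ and
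$$\langle x,F\rangle\ge\kappa-\frac C{sN}\sum|\hat x|^3|\hat x-\hat z_\varepsilon|\ge\kappa-O(\varepsilon/\sqrt s+\lambda)\ge\kappa/2 .$$
The set $E'=\{|F|\ge\kappa/(4\sqrt s)\}$ therefore satisfies $\|x1_{E'}\|\ge\kappa/32$. It has size $O(s/\kappa^2)$ and length $O(\lambda R/\kappa^2)$.

Delete these entries of $x$ and repeat. After $O(\kappa^{-2})$ rounds, $\sum|\hat x|^4\le\kappa sN$. The union of the sets has size $o(\ell s)$ and length $o(R)$. Add $s$ fixed points to it. ∎

### 2.3. Gaussian Estimates

Fix $H\to\infty$ so slowly that the relative errors $o(1)$ in Lemmas 3 and 4 remain $o(1)$ after multiplication by $H^2$. Let $g^\circ$ be obtained from $g$ by projecting each $\tilde g(\theta)$ onto the disc of radius $H$. This *clipping* is 1-Lipschitz in each coefficient. We first bound what it removes, with the sharp constant.

**Lemma 5.** *Let $g$ be standard Gaussian in $\mathbb R^N$. Fix $E\subset\mathbb Z_N$, $1\le L\le\min(s,|E|)$ and $0\le t_0\lesssim R$. With probability at least $1-e^{-t_0}$, every $L$-sparse unit vector $x$ supported in $E$ satisfies*
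$$\sum_{|\tilde g(\theta)|>H}|\tilde g(\theta)\hat x(\theta)|^2\le2L\Big(t_0+\ln N\,\ln\frac{8|E|}L\Big)+o(N),$$
*where $o(N)$ is uniform in $E$ and $L$.*

*Proof.* Fix a small $\eta>0$ and use the scales $\varepsilon_j=(1-\eta)^j\sqrt L$. On $E\times\{\pm1\}$ define
$$\chi_\theta(t,\sigma)=\sigma e(-\theta t),\qquad\mu(t,\sigma)=\frac{(\sigma x(t))_+}{\sqrt L}+\frac{1-\|x\|_1/\sqrt L}{2|E|}.$$
Then $\mathbb E_\mu\chi_\theta=\hat x(\theta)/\sqrt L$. Moreover, $\mu$ lies in the convex set $\mathcal C$ of distributions with $\sum\nu^2\le4/L$. We update a distribution $\nu\in\mathcal C$, starting from the uniform one, for which $D(\mu\|\nu)\le\ln(8|E|/L)$.

At scale $\varepsilon$, put $a=\varepsilon/\sqrt L\le1$. List $\theta$ if $|\mathbb E_\nu\chi_\theta|>\eta a$, or if $|\mathbb E_\nu\chi_\theta^h|>\eta$ for some integer $2\le h\le1/\eta$. By Parseval's identity, and because $\theta\mapsto h\theta$ is at most $h$-to-one, the list has size $O_\eta(N/\varepsilon^2)$.

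Suppose an unlisted $\theta$ has $|\hat x(\theta)|\ge\varepsilon$. Choose a phase $u$ from a grid of size $O(1/\eta)$ so that $F=\operatorname{Re}(u\chi_\theta)$ has $\mathbb E_\mu F\ge(1-\eta)a$. Under $\nu$, the mean of $F$ is at most $\eta a$, and its moments of orders $2,\dots,\lfloor1/\eta\rfloor$ are within $\eta$ of those of the cosine of a uniform angle. Expanding the exponential gives
$$\mathbb E_\nu e^{2aF}\le\sum_{j\ge0}\frac{a^{2j}}{(j!)^2}+O(\eta a^2)\le e^{(1+O(\eta))a^2}.$$
Replace $\nu$ by the normalization of $\nu e^{2aF}$, and project onto $\mathcal C$ as in (F3). This lowers $D(\mu\|\nu)$ by at least
$$2a\,\mathbb E_\mu F-\ln\mathbb E_\nu e^{2aF}\ge(1-O(\eta))a^2 .$$
Repeat until the current list contains $\{|\hat x|\ge\varepsilon\}$, then pass to the next scale. Each update has length $\ln N+O_\eta(1)$.

Lemma 1(b) now describes symmetric sets $\Lambda_j$ with $\{|\hat x|\ge\varepsilon_j\}\subset\Lambda_j\subset\{|\hat x|\ge\varepsilon_j/2\}$. Their cumulative lengths $I_j$, including the index $j$, satisfy
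$$\sum_j(\varepsilon_j^2-\varepsilon_{j+1}^2)I_j\le(1+O(\eta))L\ln N\ln(8|E|/L)+o(N).\tag{10}$$

For a fixed symmetric set $\Lambda$, put $U(\Lambda)=\sum_\Lambda|\tilde g|^21_{\{|\tilde g|>H\}}$. Each pair $\pm\theta$ contributes an independent $\chi^2$ variable, with at most two degrees of freedom, restricted to its far tail. Hence $\mathbb Ee^{(1-\eta)U(\Lambda)/2}\le e^{o(1)|\Lambda|}$. By a union bound over the code, with probability at least $1-e^{-t_0}$ every described set satisfies
$$(1-\eta)U(\Lambda)\le2(t_0+I(\Lambda))+o(1)|\Lambda| .$$
We include $\mathbb Z_N$ among the described sets.

The sum in the lemma is at most
$$(1-\eta)^{-2}\sum_j(\varepsilon_j^2-\varepsilon_{j+1}^2)U(\Lambda_j)+O(N^{-4})U(\mathbb Z_N).$$
Use (10) and $\sum\varepsilon_j^2|\Lambda_j|=O_\eta(N)$. The main term is $O(N)$, so letting $\eta\to0$ finishes the proof. ∎

The next lemma says that adaptively selected Gaussian coordinates are close to fresh ones when the selection has a short description.

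**Lemma 6.** *Let $\xi$ have density at most $e^{I_0}$ with respect to standard Gaussian measure. Let $c_1,c_2,\dots$ be finitely valued functions of $\xi$. Suppose $(c_1,\dots,c_j)$ is described with length $I_j$ and determines a set of coordinates $S_j$, disjoint from the earlier ones. Let $\mathcal F_j$ be generated by $c_1,\dots,c_j$ and $\xi_{S_1},\dots,\xi_{S_{j-1}}$. Then there are vectors $\gamma_j$, determined by $\mathcal F_j$ and $\xi_{S_j}$ and standard Gaussian conditionally on $\mathcal F_j$, such that for every $j$*
$$\sum_{i\le j}\mathbb E\|\xi_{S_i}-\gamma_i\|^2\le2(I_0+\mathbb EI_j).$$

*Proof.* Apply (F1) to the conditional law of $\xi_{S_i}$ given $\mathcal F_i$, and let $D_i$ be its expected relative entropy. The joint density of $(c_1,\xi_{S_1},\dots,c_j,\xi_{S_j})$, with respect to counting and Gaussian measures, is at most $e^{I_0}$. Factor it into conditional densities and take the expected logarithm. With $\mathrm H$ denoting Shannon entropy, this gives
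$$\sum_{i\le j}D_i\le I_0+\sum_{i\le j}\mathrm H(c_i\mid\text{past})\le I_0+\mathrm H(c_1,\dots,c_j)\le I_0+\mathbb EI_j.\qquad∎$$

Let $\varphi:\mathbb Z_N\to[0,1]$ satisfy $\sum|\hat\varphi|\lesssim N$. Put $\langle y,y'\rangle_\varphi=k^{-1}\sum\varphi yy'$ and $\bar\varphi=k^{-1}\sum\varphi$. Let $\mathcal X$ consist of the block vectors of norm at most one having a fixed number of *large* blocks, each $s$-sparse, and *small* blocks as in Lemma 1(a). For an array $\xi=(\xi_b)$ put
$$\Gamma_\xi x=\sum_{b\text{ large}}\xi_b^\circ*x_b+\sum_{b\text{ small}}\xi_b*x_b .$$

**Lemma 7.** *Let the $\xi_b$ be independent standard Gaussian vectors, and let $\eta>0$. If $W$ exceeds a constant that does not depend on the number of large blocks, then for large $n$, with probability at least $1-\eta$, every $x\in\mathcal X$ satisfies:*

*(i) $\big|\|\Gamma_\xi x\|_\varphi^2-\bar\varphi\|x\|^2\big|\le\eta$;*

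*(ii) $\sum_S|\widetilde{\Gamma_\xi x}|^2\le\eta N$ for every $S\subset\mathbb Z_N$ with $\sum_S\|\hat x\|^2\le N/H$.*

*Proof.* It suffices to bound the errors in probability when $x$ and $S$ are arbitrary measurable functions of $\xi$.

Form $x'$ by applying Lemma 3 to each large block. Clipping gives $\|\Gamma_\xi(x-x')\|=o(\sqrt N)$ for every $\xi$. Use Lemma 1(a) for the small blocks, and the approximants of Lemma 3, at scales smaller by a fixed factor, for the large ones. This gives $z_\varepsilon$ with $\|\hat x'(\theta)-\hat z_\varepsilon(\theta)\|\le2\varepsilon$ for all $\theta$, at cost $\lambda N$ with $\lambda=O(1/W)+o(1)$.

Put $K=W^{1/4}$. Place $\theta$ in $\Lambda_\varepsilon$ if $\varepsilon$ is the largest scale with $\|\hat z_\varepsilon(\theta)\|\ge K\varepsilon$. Let $\hat x^0=\hat z_\varepsilon$ on $\Lambda_\varepsilon$, and $\hat x^0=0$ outside these sets. On $\Lambda_\varepsilon$ we have
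$$K\varepsilon\le\|\hat x^0(\theta)\|\lesssim K\varepsilon,\qquad\|\hat x^0(\theta)\|\le4\|\hat x(\theta)\|\le4\sqrt s,\qquad\|\hat x'(\theta)-\hat x^0(\theta)\|\le2\varepsilon .$$
Elsewhere $\|\hat x'(\theta)\|\lesssim KN^{-2}$, and those frequencies contribute $o(1)$ to $\mathbb E\|\Gamma_\xi x'\|^2$. It follows that $\sum\varepsilon^2|\Lambda_\varepsilon|\lesssim N/K^2$ and $\|x-x^0\|\lesssim1/K+o(1)$.

*The main term.* Apply Lemma 6, revealing at each scale first $z_\varepsilon$ and then the real Fourier coordinates of all blocks on $\Lambda_\varepsilon$. The resulting array $\gamma$, set to zero at other frequencies, satisfies
$$\mathbb E\sum_\varepsilon\varepsilon^2\sum_{\theta\in\Lambda_\varepsilon}\|\tilde\xi(\theta)-\tilde\gamma(\theta)\|^2\lesssim\lambda N.\tag{11}$$
Hence $\mathbb E\|\Gamma_\xi x^0-\Gamma_\gamma x^0\|^2\lesssim K^2\lambda N$.

Put $Y=\widetilde{\Gamma_\gamma x^0}$, and expose the pairs $\pm\theta$ one at a time, in order of scale. Conditionally on the past, $Y(\theta)$ is centered, with variance $(1-o(1))\|\hat x^0(\theta)\|^2$ and fourth moment $O(\|\hat x^0(\theta)\|^4)$. Also $Y(\theta)^2$ is centered unless $\theta=-\theta$. With $a=\hat\varphi/N$,
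$$k\|\Gamma_\gamma x^0\|_\varphi^2=\sum_{\theta,\theta'}a(\theta-\theta')\overline{Y(\theta)}Y(\theta').$$
Subtracting $a(0)$ times the sum of the conditional variances leaves a martingale. Its increment at $\theta$ has second moment
$$\lesssim s\,\mathbb E\big[\|\hat x^0(\theta)\|^2+(|a|*|Y|)(\theta)^2\big].$$
By Young's inequality these sum to $O(sN)=o(N^2)$. So $\|\Gamma_\gamma x^0\|_\varphi^2-\bar\varphi\|x^0\|^2\to0$ in probability. For (ii), Cauchy–Schwarz gives
$$\mathbb E\sum_S|Y|^2\lesssim\sqrt{N/H}\;\Big(\mathbb E\sum_{\hat x^0(\theta)\ne0}\frac{|Y(\theta)|^4}{\|\hat x^0(\theta)\|^2}\Big)^{1/2}=o(N).$$

*The remainder.* Let $y$ be the part of $\Gamma_\xi(x'-x^0)$ with spectrum in $\bigcup\Lambda_\varepsilon$. There is a real vector $u=\sum u_\varepsilon$ with $\|u\|\le1$ and $\langle u,y\rangle\ge\|y\|/3$, where $u_\varepsilon$ has spectrum in $\Lambda_\varepsilon$ and length $O(|\Lambda_\varepsilon|+\ln N)$. To construct it, take the direction of each component from a $\frac12$-net, and round its relative norm down to a multiple of $1/N$.

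Apply Lemma 6 afresh, revealing $u_\varepsilon$ together with $z_\varepsilon$. The new $\gamma$ satisfies (11) with $\lambda+K^{-2}$ in place of $\lambda$. Since $\langle u,\Gamma_\gamma x^0\rangle$ has mean zero,
$$\mathbb E\langle u,y\rangle\le\mathbb E\langle u,\Gamma_\gamma x\rangle+O\big(\sqrt{(\lambda+K^{-2})N}\big)+o(\sqrt N).$$
For each standard basis vector $\mathbf e_{b,t}$, the variable $\langle u,\Gamma_\gamma\mathbf e_{b,t}\rangle$ is a sum of conditionally centered subgaussian terms, with variance proxies $\|u_\varepsilon\|^2$ summing to at most one. The maximum of their moduli over $(b,t)$ therefore has mean $O(\sqrt{\ln N})$. As $\|x\|_1=O(\sqrt s)$, we get $\mathbb E\langle u,\Gamma_\gamma x\rangle=o(\sqrt N)$.

All normalized errors are thus $O(W^{-1/4})+o(1)$ in probability, and Markov's inequality gives the lemma. ∎

### 2.4. The Upper Bound

From here to the end of Section 2, $A$ is the matrix (1) with Gaussian entries. Let $\sigma_+$ and $\sigma_-$ be the maximum and minimum of $\|Ax\|$ over $s$-sparse unit vectors. By Young's inequality, both are $R^{-1/2}$-Lipschitz functions of $g$.

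**Proposition 1.** *Fix $\delta>0$. If $\alpha\le\psi(\delta)$ and $\alpha+\beta\le\delta$, then $\delta_s(A)\le\delta+o(1)$ in probability.*

*Proof.* We choose a small $\eta$, then a large $W$, and then let $n\to\infty$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\delta$. Put $Q=\lceil1/\eta\rceil$ and $N=Qk$.

*Step 1: independent windows.* Fix a residue modulo $Q$, and delete the columns $t$ for which $\lfloor t/k\rfloor$ has that residue. The remaining windows use disjoint sets of fewer than $N$ generating entries. On these columns, $\sqrt k\,Ax$ is therefore the restriction of $\sum_bg_b*x_b$ to an interval of $k$ points of $\mathbb Z_N$, where the $g_b$ are at most $n$ independent standard Gaussian vectors.

The indicator of that interval lies between two trapezoids $\varphi$ with $\bar\varphi=1+O(\eta)$. Each is a normalized convolution of two intervals, so $\sum|\hat\varphi|=O_\eta(N)$. For each such $\varphi$ we show that, with probability $1-o(1)$,
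$$\Big|\big\|\textstyle\sum_bg_b*x_b\big\|_\varphi^2-1\Big|\le\delta+O(\sqrt\eta)\tag{12}$$
for all unit block vectors with at most $s$ nonzero entries.

This suffices. Every unit vector loses squared norm at most $\eta$ for some residue, and $A$ maps the lost part to a vector of norm at most $\sqrt\eta\,\sigma_+$. The triangle inequality bounds $\sigma_+$ first and then $\sigma_-$, giving $\delta_s\le\delta+O(\sqrt\eta)$.

Adjoin $W+s$ unused Gaussian blocks. Apply Lemma 5 with $E=\mathbb Z_N$ and $t_0=\ln n+3\ln N$, noting that $L\ln(8N/L)\le L\ell+O(s)$ and $\alpha+\beta\le\delta$. With probability $1-o(1)$, for all $b$, all $L\le s$ and all $L$-sparse $z$,
$$\sum_{|\tilde g_b|>H}|\tilde g_b\hat z|^2\le k\big(\delta L/s+o(1)\big)\|z\|^2.\tag{13}$$
Suppose that along a subsequence, with probability bounded below, (13) holds and (12) fails. Choose a violating $x$ measurably.

*Step 2: splitting $x$.* Relabel the blocks by decreasing support size, and keep the first $W+s$. For $b\le W$, take $E_b$ from Lemma 4 and put $x_b^1=x_b1_{E_b}$ and $x_b^2=x_b-x_b^1$. For $b>W$, put $x_b^1=x_b$ and $x_b^2=0$. Write
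$$w=\|x^2\|^2,\qquad p=|\operatorname{supp}x^2|/s .$$

We choose bounds $L_b\ge|\operatorname{supp}x_b^1|$. For $b\le W$, let $L_b=|\operatorname{supp}x_b^1|+s/W^2$. For $b>W$, first round each nonzero size up to a power of $1+\eta$. Then, for each power, round the number of blocks of at least that size up to the form $\lfloor(1+\eta)^j\rfloor$, leaving zero unchanged and capping at $s$. This gives
$$L_b\le2s/W\quad(b>W),\qquad\sum_bL_b\le(1-p+O(\eta))s .$$
The rounded sequence is a monotone path in a grid of side $O(\ln N)$, so $(L_b)$ has $N^{O(1)}$ possible values. Condition on the bad event and on the most likely value. The $L_b$ are now deterministic, and the underlying Gaussian array has density at most $N^{O(1)}$.

*Step 3: coupling.* We may assume that each block was generated as $g_b=Q^{-1/2}\sum_{c=1}^Qg_{b,c}$ from independent standard Gaussian vectors. Apply Lemma 6 to the selected blocks in order of decreasing $L_b$. For each one reveal its original label, of length $\ln n+O(\ln N)$, and then its $Q$ summands one at a time.

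Number the pairs $(b,c)$ by $j=1,2,\dots$ in this order. We obtain $g_j=\gamma_j+v_j$, where the $\gamma_j$ are independent standard Gaussian vectors and $\gamma_j$ is independent of $(v_i)_{i<j}$. Put $a_j^2=L_b\|v_j\|^2/k$. Summation by parts in Lemma 6 gives $\mathbb E\sum a_j^2\le\alpha\sum_bL_b/s+o(1)$. By Markov's inequality, with probability at least $c_0=c_0(\eta,\delta)>0$,
$$\sum_ja_j^2\le(1-p)\psi(\delta)+O(\eta).\tag{14}$$

Put $\bar\gamma_b=Q^{-1/2}\sum_c\gamma_{b,c}$, and define
$$Y_j=Q^{-1/2}\gamma_j*x_b^1,\qquad V_j=Q^{-1/2}v_j*x_b^1,\qquad\omega_j=\|x_b^1\|^2/Q,$$
$$Y_0=\sum_{b\le W}\bar\gamma_b^\circ*x_b^2,\qquad V_0=\sum_{b\le W}(g_b-g_b^\circ)*x_b^2 .$$
Young's inequality, and (13) with Cauchy–Schwarz over $b$, give
$$\|V_j\|_\varphi^2\le\omega_ja_j^2\quad(j\ge1),\qquad\|V_0\|_\varphi^2\le\|V_0\|^2/k\le wp\delta+o(1).\tag{15}$$

On the event (14), we have $\|g_b-\bar\gamma_b\|^2\lesssim W^2R$ for $b\le W$. By Lemma 4 and the choice of $H$,
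$$\|(g_b^\circ-\bar\gamma_b^\circ)*x_b^2\|^2\le2H\|g_b-\bar\gamma_b\|\Big(\sum|\hat x_b^2|^4\Big)^{1/2}=o(k).$$
Thus $\sum_bg_b*x_b$ differs from $\sum_{j\ge0}(Y_j+V_j)$ by $o(1)$ in $\|\cdot\|_\varphi$.

*Step 4: approximate orthogonality.* Put $Z_j=Y_0+\dots+Y_j$ and $\Omega_j=\omega_1+\dots+\omega_j$. We claim that with positive probability (14) holds together with
$$\|Z_j\|_\varphi^2=w+\Omega_j+O(\eta),\qquad\langle V_0,Z_j\rangle_\varphi=O(\eta)\qquad\text{for all }j\ge0,\tag{16}$$
$$\sum_{1\le i<j}|\langle V_i,Y_j\rangle_\varphi|=o(1).\tag{17}$$

Rotate each tuple $(\gamma_{b,c})_c$ by a fixed orthogonal matrix so that its first member becomes $\bar\gamma_b$. The resulting array $\xi$ is again standard Gaussian. Declare its blocks with $b\le W$ large. Apply Lemma 5 to these blocks and to all sets of Lemma 4, with $L=s$ and a suitable $t_0=o(R)$. Since $s\ln N\ln(8\ell)=o(N)$, with probability $1-o(1)$ clipping changes their convolutions with $x_b^1$ by $o(\sqrt k)$ in norm.

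So $Z_j$ is within $o(\sqrt k)$ of $\Gamma_\xi x^{(j)}$, where each block of $x^{(j)}\in\mathcal X$ is a combination of $x_b^1$ and $x_b^2$. These two vectors have disjoint supports, so $\|x^{(j)}\|^2=w+\Omega_j$. Apply Lemma 7 with a tolerance much smaller than $c_0$ and $\eta$. Part (i) gives the first half of (16).

The spectrum of $V_0$ lies in $S=\bigcup_{b\le W}\{|\tilde g_b|>H\}$. Applying (13) to the real and imaginary parts of the modulated blocks gives
$$\sum_{S+d}\|\hat x^{(j)}\|^2\lesssim Wk/H^2=o(N/H)$$
for every shift $d$. Moreover, for any $y$,
$$|\langle V_0,y\rangle_\varphi|\le\frac{\|V_0\|}k\sum_d\frac{|\hat\varphi(d)|}N\Big(\sum_{S+d}|\tilde y|^2\Big)^{1/2}.$$
Lemma 7(ii) now gives the second half of (16).

For $i<j$, the vector $\gamma_j$ is independent of $v_i$. So with probability $1-o(1)$, every $\varphi$-inner product between a translate of $v_i$ and a translate of $\gamma_j$ is $O(\|v_i\|\sqrt{\ln N}/k)$, for all $i<j$. Expanding the convolutions, on the event (14) the sum in (17) is at most a constant times
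$$\frac{\sqrt{\ln N}}k\cdot\sqrt{Qs}\cdot\sqrt k\sum_i\sqrt{\omega_i}\,a_i=o(1).$$
This proves the claim. Fix an outcome at which (14)–(17) all hold.

*Step 5: a deterministic recursion.* Put $S_j=\sum_{i=0}^j(Y_i+V_i)$, and let $S_*$ be the last of these sums. Replace $p$ by $\min(p,1-\sqrt\eta)$. Then (14) still holds, and (15) and (16) give
$$\|S_0\|_\varphi^2\le w(1+p\delta)+O(\sqrt\eta).$$
We show that $\|S_*\|_\varphi^2\le1+\delta+O(\sqrt\eta)$. If $w=1$ then $S_*=S_0$, so assume $w<1$. Put
$$\lambda=\frac{(1-p)\delta}{1+\delta},\qquad\rho_j=1-\lambda+\frac{\lambda\Omega_j}{1-w}.$$
Then $\lambda\gtrsim\sqrt\eta$, and $\rho_j$ increases from $\rho_0=(1+p\delta)/(1+\delta)$ to $1$.

By (16) and (17), the numbers $e_j=\|S_{j-1}+Y_j\|_\varphi^2-\|S_{j-1}\|_\varphi^2-\omega_j$ have all partial sums $O(\eta)$. By Cauchy–Schwarz and (15), omitting indices with $\omega_j=0$,
$$\frac{\|S_j\|_\varphi^2}{\rho_j}\le\frac{\|S_{j-1}+Y_j\|_\varphi^2}{\rho_{j-1}}+\frac{\|V_j\|_\varphi^2}{\rho_j-\rho_{j-1}}\le\frac{\|S_{j-1}\|_\varphi^2+\omega_j+e_j}{\rho_{j-1}}+\frac{1-w}\lambda a_j^2 .$$
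Summation by parts gives $\sum e_j/\rho_{j-1}=O(\eta)$. Since $\omega_j\le\eta$, comparison with an integral gives
$$\sum\frac{\omega_j}{\rho_{j-1}}\le\frac{1-w}\lambda\ln\frac1{\rho_0}+O(\eta).$$
Summing the recursion and using (14), we obtain
$$\|S_*\|_\varphi^2\le w(1+\delta)+\frac{1-w}\lambda\Big[\ln\frac{1+\delta}{1+p\delta}+(1-p)\psi(\delta)\Big]+O(\sqrt\eta).$$
The bracket equals $(1-p)\delta+p\ln(1+\delta)-\ln(1+p\delta)$. By concavity of the logarithm, this is at most $(1-p)\delta=\lambda(1+\delta)$. The desired bound follows.

The same argument applies with every $V_j$ replaced by $-V_j$. Since $\|\sum Y_j\|_\varphi^2=1+O(\eta)$, the parallelogram law then gives $\|S_*\|_\varphi^2\ge1-\delta-O(\sqrt\eta)$. So $x$ satisfies (12), a contradiction. ∎

### 2.5. The Lower Bound

**Proposition 2.** *Suppose $k\le n$, $\alpha\to\alpha_0$ and $\beta\to\beta_0$. Then*
$$\liminf\,(\mathbb E\sigma_+)^2\ge1+\max\{\psi^{-1}(\alpha_0),\ \alpha_0+\beta_0\}.$$

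*Proof.* In each part we plant a bad vector by changing the Gaussian law. By (F1), a change of relative entropy $D$ moves the mean of a $C$-Lipschitz function by at most $C\sqrt{2D}$.

*Separated columns.* Let $\delta>0$ satisfy $\psi(\delta)<\alpha_0$. Columns of $\sqrt kA$ spaced $k$ apart are independent standard Gaussian vectors. Form $s$ groups of $M=\lfloor n/(ks)\rfloor$ such columns. Since $\ln(ks)=o(R)$, eventually $s\ln M\ge k\psi(\delta)/2$.

For a choice $\pi$ of one column per group, let $X_\pi$ be $s^{-1/2}$ times their sum. The planted law picks $\pi$ uniformly and multiplies the component $X_\pi$ by $\sqrt{1+\delta}$. Given $\pi$, the chosen columns in a set $I$ of groups have a marginal likelihood ratio $\mathcal L_I$ with
$$\ln\mathcal L_I=\tfrac k2\psi(\delta_I)+\tfrac{\delta_I}2(\chi_I-k),\qquad\delta_I=\delta|I|/s,$$
where each $\chi_I$ has the $\chi^2_k$ distribution. By convexity, $k\psi(\delta_I)/2\le|I|\ln M$.

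A fraction at most $M^{-|I|}$ of all choices agree with $\pi$ exactly on $I$. Applying Jensen's inequality to the unchosen columns gives
$$D\le\mathbb E\ln\sum_IM^{-|I|}\mathcal L_I\le s\ln2+\tfrac\delta2\,\mathbb E\max_I|\chi_I-k|\lesssim s+\sqrt{sk}=o(k).$$
The function $k^{-1/2}\max_\pi\|X_\pi\|$ is at most $\sigma_+$ and is $k^{-1/2}$-Lipschitz. Its planted mean is at least $\sqrt{1+\delta}-o(1)$, so the same holds for $\mathbb E\sigma_+$.

*A tuned cluster.* Reverse the columns and reindex, so that $A_{it}=k^{-1/2}g_{i+t}$. Put $P=\lfloor k/\ell\rfloor$ and $N_0=P\lfloor k/P\rfloor$. Take $M_0=\lfloor n/N_0\rfloor$ disjoint windows of $N_0$ consecutive entries among $g_0,\dots,g_{n-1}$. Assume first that $\beta_0>0$. Put $d=\lceil\ell^2\rceil$, and take $d$ disjoint sets of $M_1=\lfloor P/(3d)\rfloor$ integers in $[1,P/2)$. Note that $\ln M_1\sim\ln k\gtrsim R/\ell$.

Choose a window uniformly, and choose $\theta_i$ uniformly from the $i$th set. Write $c_i(t)=\cos(2\pi\theta_it/P)$. The planted law adds to this window the vector
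$$h(t)=N_0^{-1/2}\Big(a_0+\sqrt2\,a\sum_{i=1}^dc_i(t)\Big),\qquad a_0^2=2\ln M_0,\quad a^2=2\ln M_1 .$$
This shifts orthonormal coordinates by $a_0$ and $a$. The likelihood ratio of the chosen window, averaged over frequencies, is $M_0e^{a_0\gamma_0}\prod_iZ_i$. Here the $\gamma_i$ are standard Gaussian, and $Z_i$ is $e^{a\gamma_i}$ plus an independent nonnegative variable of mean at most one. Jensen's inequality gives
$$D\le\mathbb E\ln\Big(1+e^{a_0\gamma_0}\prod_iZ_i\Big)\le\mathbb E\ln(1+e^{a_0\gamma_0})+d\,\mathbb E\ln(2+e^{a\gamma_1})\lesssim\ell^2\sqrt R=o(R).$$
So planting changes $\mathbb E\sigma_+$ by $o(1)$.

With probability $1-O(7^d/M_1)=1-o(1)$, there is no nontrivial relation $\sum m_i\theta_i\equiv0\pmod P$ with $|m_i|\le3$. Assume this. Fix $\eta\in(0,1)$ and put $\mu=\sqrt{(1-\eta)\ell/d}$. The Riesz product $\rho=\prod_i(1+2\mu c_i)$ is a probability density with respect to the uniform measure on $\mathbb Z_P$. Under it, the $c_i$ are uncorrelated with mean $\mu$, and the $2c_i^2-1$ are uncorrelated with mean zero. By Chebyshev's inequality, the set
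$$G=\Big\{t:\ \Big|\sum c_i-d\mu\Big|\le2\sqrt d,\ \ \Big|\sum(2c_i^2-1)\Big|\le2\sqrt d\Big\}$$
has $\rho$-measure at least $1/2$. On $G$,
$$\ln\rho=2\mu\sum c_i-2\mu^2\sum c_i^2+O(d\mu^3)=(1-\eta)\ell+O(\sqrt\ell).$$
Hence $|G|\ge PR^{-1+\eta-o(1)}\ge s$.

Let $x$ equal $s^{-1/2}$ on $s$ points of $G$, placed in the first period of the chosen window. Its Fourier transform on $\mathbb Z_P$ satisfies $\hat x(0)^2=s$ and, by Cauchy–Schwarz, $\sum_i|\hat x(\theta_i)|^2\ge(1-o(1))sd\mu^2$. Write $A(h)$ for the matrix generated by $h$. Its first $N_0-P$ rows see whole periods, so
$$\|A(h)x\|^2\ge(1-o(1))\frac sk\big(a_0^2+a^2d\mu^2\big)=\alpha_0+(1-\eta)\beta_0-o(1).$$
Given $h$, we have $\mathbb E\|A(g+h)x\|^2=1+\|A(h)x\|^2$, and the variance of $\|A(g+h)x\|$ is at most $1/R$. Letting $\eta\to0$ proves the bound. If $\beta_0=0$, take $d=0$ and any $s$ points of the first period. ∎

### 2.6. The Threshold

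**Theorem 1.** *Let $A$ be the Toeplitz matrix (1) with independent standard Gaussian $g_j$, and let $1\le s\le n$.*

*(a) For $\delta,\eta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\delta$ and $\eta$, such that for $n\ge n_0$,*
$$k\ge(1+\eta)k_*(s,n,\delta)\ \Longrightarrow\ \Pr(\delta_s(A)\le\delta)\ge1-2e^{-ck/s},$$
$$k\le\min\{n,(1-\eta)k_*(s,n,\delta)\}\ \Longrightarrow\ \Pr(\delta_s(A)\le\delta)\le n^{-c}.$$

*(b) If $n\to\infty$, $k\le n$, and $s(\ln n+\ln s\ln\ln3s)/k$ stays bounded, then*
$$\delta_s(A)-\max\Big\{\psi^{-1}\Big(\frac{2s\ln n}k\Big),\ \frac{2s(\ln n+\ln s\ln\ln3s)}k\Big\}\to0\quad\text{in probability}.$$

*Proof.* For (b), pass to subsequences on which $\alpha$ and $\beta$ converge. Then use Propositions 1 and 2, equation (3), and concentration of $\sigma_+$.

For (a), suppose $k\ge(1+\eta)k_*$. By (3), the hypotheses of Proposition 1 hold for large $n$ with some $\delta'<\delta$ depending only on $\delta$ and $\eta$. The proposition applies along every such sequence. So for $n\ge n_0$ the medians of $\sigma_\pm$ lie a fixed distance inside $[\sqrt{1-\delta},\sqrt{1+\delta}]$, and Gaussian concentration gives the first implication.

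For the second implication, $\delta_s$ is increasing in $s$, so we may take the least $s$ with $k\le(1-\eta)k_*(s,n,\delta)$. If $k\ge\frac12\ln n$, this choice gives $k\asymp k_*$. Then $\alpha$ and $\beta$ are bounded, and either $\alpha\ge\psi(\delta)/(1-\eta)$ or $\alpha+\beta\ge\delta/(1-\eta)-o(1)$. By Proposition 2, $\mathbb E\sigma_+$ exceeds $\sqrt{1+\delta}$ by a fixed amount. Concentration and $R\gtrsim\ln n$ give the claim.

If $k<\frac12\ln n$, then $\delta_1(A)\le\delta$ forces $g_j^2\le\ln n$ for all $n$ entries of the first row. This has probability at most $\exp(-n^{1/2-o(1)})$. ∎

We can now compare with an IID Gaussian matrix. A net argument with the $\chi^2$ Chernoff bound shows that $(2+\eta)s\ln(C_{\delta,\eta}n/s)/\psi(\delta)$ rows suffice for such a matrix (cf. [3, 9]). When $\ln s=o(\ln n)$, the first half of the proof of Proposition 2 applies to it and shows that this is sharp. Within the range $k_*\le n$, the Toeplitz and IID thresholds are therefore asymptotically equal exactly when
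$$\ln s\,\ln\ln3s\le\Big(\frac{\ln(1+\delta)}{\delta-\ln(1+\delta)}+o(1)\Big)\ln n .$$
At the limiting value $\delta=1/3$ of [1], this constant is about $6.30$. For $s=n^\gamma$ with fixed $0<\gamma<1$, the ratio of the thresholds grows like $\ln\ln n$.

## 3. EXTENSIONS

### 3.1. Circulant Matrices

**Theorem 2.** *For $k\le n$, Theorem 1 also holds for the Gaussian partial circulant matrix $A_{it}=k^{-1/2}g_{(i-t)\bmod n}$, $0\le i<k$.*

*Proof.* Only Step 1 of Proposition 1 changes. If $n\le2Qk$, use a single block with $N=n$ and delete nothing. If the upper trapezoid does not fit in $\mathbb Z_n$, use $\varphi=1$, which then has $\bar\varphi=1+O(\eta)$.

If $n>2Qk$, divide $\mathbb Z_n$ into $Q\lfloor n/(Qk)\rfloor$ arcs with lengths between $k$ and $2k$, and delete every $Q$th arc. The remaining windows use disjoint generating entries. Pad these with independent Gaussian variables to length $N=2Qk$.

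Both constructions in Proposition 2 fit within $n$ consecutive generating entries, so they apply as written. ∎

### 3.2. Left-shifted Matrices

Reversing the order of the columns does not change $\delta_s$. All results of this paper therefore hold for the left-shifted (Hankel) Toeplitz and circulant matrices of [1].

### 3.3. Bernoulli and Ternary Entries

The other two distributions in [1], scaled to variance one, are uniform signs and the law taking the values $\sqrt3,0,-\sqrt3$ with probabilities $\frac16,\frac23,\frac16$.

**Theorem 3.** *Let $A$ be the Toeplitz matrix (1), or the partial circulant matrix with $k\le n$, generated by either of these distributions. Fix $\delta,\eta\in(0,1)$. If $n\ge n_0(\delta,\eta)$ and $k\ge(1+\eta)k_*(s,n,2\delta/\pi)$, then $\delta_s(A)\le\delta$ with probability at least $1-e^{-ck/s}$, where $c=c(\delta,\eta)>0$.*

*Proof.* Each entry $\xi$ can be coupled with a standard Gaussian $g$ so that
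$$\mathbb E[g\mid\xi]=\kappa\xi,\qquad\mathbb E[g^2-1\mid\xi]=\kappa^2(\xi^2-1),\qquad\kappa^2\ge2/\pi .$$
For signs, take $\xi=\operatorname{sign}g$. For the ternary law, let $\xi=0$ exactly when $|g|\le q$, where $\Pr(|g|>q)=1/3$. With $\phi$ the Gaussian density, the second identity holds with $\kappa^2=3q\phi(q)=0.725\ldots$. We have $\mathbb E[g\mid g>q]=6\phi(q)=1.499\ldots$, which exceeds $\sqrt3\,\kappa=1.474\ldots$. So the first identity holds if $\xi$ takes the sign of $g$, reversed independently with a suitable probability.

For the generating vectors, this gives $\mathbb E[gg^{\mathsf T}-I\mid\xi]=\kappa^2(\xi\xi^{\mathsf T}-I)$. The quantity $\delta_s(A(g))$ is a seminorm of $gg^{\mathsf T}-I$. By Jensen's inequality, Proposition 1 and Gaussian concentration, $Z=\delta_s(A(\xi))$ satisfies
$$\mathbb EZ\le\tfrac\pi2\,\mathbb E\,\delta_s(A(g))\le\delta-c'$$
for some $c'=c'(\delta,\eta)>0$.

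Let $Z^{(j)}$ be obtained by resampling $\xi_j$, and put $V_+=\sum_j\mathbb E[(Z-Z^{(j)})_+^2\mid\xi]$. For a maximizing $x$, write $Ax=B\xi$, where $\|B\|_{\rm op}^2\le s/k$ and $\|B\|_F=1$. The entries of $\xi$ are bounded, so
$$V_+\lesssim\|B^{\mathsf T}B\xi\|^2+\sum_j\|B\mathbf e_j\|^4\lesssim(s/k)(1+Z).$$
By [24, Thm. 5], a bound $V_+\le aZ+b$ with constants $a,b>0$ implies
$$\Pr(Z>\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{4a\mathbb EZ+4b+2at}\Big).$$
Take $t=c'$. ∎

## 4. CONCLUSIONS

At fixed distortion and for $k\le n$, Gaussian Toeplitz and partial circulant matrices acquire the RIP at $(1+o(1))k_*$ rows. The threshold is the larger of two obstructions, one shared with IID matrices and one caused by peaks in the spectrum of the generator. The result is asymptotic, and the proof gives no useful value of $n_0$. We have not determined the sharp constant for Bernoulli or ternary entries, or the threshold when $\delta\to0$ with $n$. The lower bound concerns the RIP and does not exclude sparse recovery from fewer rows.
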